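# Stable escape directions in deep ReLU networks: Full rank in all but the last two layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep ReLU network with small initial weights leaves the origin along an escape direction, and the fastest such direction is known to be nearly rank one in its deeper layers. Gradient flow, however, only optimizes the speed locally. We ask how much of the low-rank bias holds for locally fastest, or *stable*, directions. For generic labels, stability forces rank one in the last two layers, and this cannot be improved. For every $k\ge3$ we give inputs in $\mathbb R^k$ and an open set of scalar labels such that, at every depth $L\ge 3$ and all widths at least $2k$, some stable direction has $k$ equal nonzero singular values in each of its first $L-2$ layers. Gradient flow escapes with this spectrum from an open cone of initializations. In general, the rank of a stable direction is one from the last layer in which a training point lies on a ReLU kink.

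## 1 Introduction

Networks trained from small weights spend a long time near the saddle at the origin. During this plateau the norm of the parameters stays small, while their direction moves on a sphere so as to increase the speed of escape. The direction they settle on determines the first features that the network learns.

### 1.1 Low-rank bias in the first escape

In linear networks the fastest direction has rank one, which is the starting point of greedy low-rank descriptions of training (Li et al., 2021; Jacot et al., 2021). Smooth networks also escape through a single channel when the labels correlate linearly with the inputs (Rawal & DeWeese, 2026). For homogeneous networks, Kumar & Haupt (2025) observe rank-one weights at escape, characterize rank-one critical directions, and ask why training selects them.

Bantzis, Simon & Jacot (2025) prove a low-rank bias for deep ReLU networks. At the *optimal* escape direction, the ratio of the second to the first singular value in layer $\ell$ is $O(\ell^{-1/4})$. They also show that the first layer need not have rank one, with an example in which rank two is faster. Their work supplies our setting.

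### 1.2 Optimality versus stability

The proof of that bias uses global optimality, as do the rank bounds for minimum-norm networks (Timor et al., 2023; Jacot, 2023a). Gradient flow can be captured by a local optimum. So we ask: *in which layers must a locally optimal escape direction have low rank?*

One might expect the answer to be "almost all of them". The objective is linear in the output, a scalar output can be carried by one neuron, and a wide network has spare neurons with which to move a computation to an earlier layer. We show that every small step of this kind can nevertheless lose speed.

Known obstructions to low rank or to global optimality concern other settings. Timor et al. (2023) show that gradient flow need not minimize rank at depth and width two, with vector outputs. Linear networks with weight decay have rank-overestimating minima, whose output matrix itself has high rank (Wang & Jacot, 2023). Zimmermann et al. (2026) construct spurious minima of shallow ReLU regression that persist under arbitrary overparameterization. We know of no earlier attracting escape directions with an unbounded number of high-rank layers.

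### 1.3 Contributions

Theorem 3.1 gives one dataset on which, for every depth $L$ and every $m\le L-2$, a stable direction has a flat spectrum of full input rank in its first $m$ layers. The labels may vary in an open set that does not depend on the architecture. The barrier around the direction does not shrink with the width.

Theorem 3.2 shows that gradient flow on the true loss escapes with these spectra. Under Gaussian initialization this happens with a probability that stays positive as the initialization scale tends to zero.

Theorem 4.1 is the matching positive result. For generic labels, every stable direction has rank exactly one from its last kink onward, and in particular in its last two layers.

## 2 Saddle at the Origin

Let $X\in\mathbb R^{d_{in}\times N}$ hold the inputs and let $\sigma(x)=\max\{x,0\}$. A network $\theta=(W_1,\dots,W_L)$ computes
$$H_0=X,\qquad Z_\ell=W_\ell H_{\ell-1},\qquad H_\ell=\sigma(Z_\ell),\qquad Y_\theta=Z_L .$$
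The loss is $C(Y_\theta)$, where $\nabla C$ is locally Lipschitz. We call $y=-\nabla C(0)$ the *labels*, as they are for $C(Y)=\frac12\|Y-y\|^2$. Near the origin the loss is $C(0)-S(\theta)+O(\|Y_\theta\|^2)$, where
$$S(\theta)=\langle y,Y_\theta\rangle .$$
Matrix norms are Frobenius norms unless marked otherwise.

### 2.1 Gradient Flow

Let $\mathcal J(\theta)$ be the convex hull of the Jacobians of $\theta\mapsto Y_\theta$ produced by backpropagation, when each occurrence of $\sigma'(0)$ is given any value in $[0,1]$. A *gradient flow* (GF) is an absolutely continuous solution of
$$\dot\theta\in-\mathcal J(\theta)^\top\nabla C(Y_\theta).$$
This includes the Clarke subgradient flow.

Along any absolutely continuous curve, at almost every time, $\dot Y_\theta=J\dot\theta$ for all $J\in\mathcal J(\theta)$ (Bolte & Pauwels, 2021). This chain rule holds because each preactivation has zero derivative almost everywhere on its zero set.

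### 2.2 Stable Escape Directions and their Profiles

Let $\mathbb S=\{\|\theta\|^2=L\}$. Escape directions are the critical points of $S$ on $\mathbb S$ with $S>0$, and the value of $S$ is their speed.

**Definition 2.1.** A *stable escape direction* is a local maximizer of $S$ on $\mathbb S$ with $S>0$.

**Definition 2.2.** A point of $\mathbb S$ has *profile $(k,m)$* if:

- each of $W_1,\dots,W_m$ has $k$ nonzero singular values, all equal to $k^{-1/2}$;
- each later layer has one nonzero singular value, equal to $1$.

It has this profile *up to $\epsilon$* if each layer's vector of singular values is within Euclidean distance $\epsilon$ of these values.

## 3 Stable Escape Directions of Full Rank

**Theorem 3.1.** For every $k\ge3$ there are inputs $X\in\mathbb R^{k\times N}$, with $N=24(k-1)^3+1$, and a nonempty open set $\mathcal Y\subset\mathbb R^N$ of scalar labels with the following property. Let $y\in\mathcal Y$, $L\ge3$ and $1\le m\le L-2$, and let all hidden widths be at least $2k$.

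1. There is a stable escape direction with profile $(k,m)$. Its speed is $s_m=s_1k^{-(m-1)/2}$, where $s_1>0$ depends only on the data.
2. For some $\eta>0$ independent of the widths, this direction lies in an open set $\mathcal U\subset\mathbb S$ such that $s_m-\eta<S\le s_m$ on $\mathcal U$ and $S=s_m-\eta$ on $\partial\mathcal U$.
3. For every $\epsilon>0$ there is $\eta'>0$, independent of the widths, such that every point of $\mathcal U$ with $S>s_m-\eta'$ has profile $(k,m)$ up to $\epsilon$.

The decay of the speed is unavoidable, since multiplying operator norms gives $S\le |y|\,\|X\|\,k^{-m/2}$ for any network with this profile.

At a given depth the inputs can be perturbed too. Replacing $(X,y)$ by $(X',y')$ changes $S$ on $\mathbb S$ by at most $|y'-y|\,\|X'\|+|y|\,\|X'-X\|$. If this is below $\min\{\eta,\eta'\}/2$, the new objective attains its maximum over $\overline{\mathcal U}$ inside $\mathcal U$, at a stable direction with profile $(k,m)$ up to $\epsilon$.

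### 3.1 Gradient Flow Escapes with these Profiles

**Theorem 3.2.** In the setting of Theorem 3.1, there is a nonempty open cone $\Omega$ of initializations such that for every $\epsilon>0$ there is $R_*>0$ with the following property. Every GF that starts in $\Omega$ with small enough norm reaches $\|\theta\|=R_*\sqrt L$. At the first such time, $\theta/R_*$ has profile $(k,m)$ up to $\epsilon$.

If $\theta(0)\sim\mathcal N(0,\sigma_0^2I)$, the probability of $\Omega$ is positive and independent of $\sigma_0$.

### 3.2 The Dataset

Let $r=k-1$, and let $\xi_1,\dots,\xi_{2r}$ be the standard basis vectors of $\mathbb R^r$ and their negatives. Choose $\delta>0$ small. In each $\xi_j^\perp$ choose a set $\mathcal T_j$ of $T=4r^2$ points of norm at most $\delta$, any $r$ of which are affinely independent. Then choose $p_0>0$ small, and set
$$\beta=\tan\vartheta=\sqrt{\frac{1-p_0}{r}},\qquad p_1=\dots=p_{2r}=p=\frac{1+\beta^2}{2},\qquad h=\frac{p_0}{p+p_0\sin\vartheta},$$
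with $0<\vartheta<\pi/2$. The unit vectors $u_0=(1,0)$ and $u_j=(-\sin\vartheta,\ \cos\vartheta\,\xi_j)$ in $\mathbb R\times\mathbb R^r$ satisfy
$$\sum_{j=0}^{2r}p_ju_ju_j^\top=I,\qquad \sum_{j=0}^{2r}p_j=k.\tag{1}$$

For $j\ge1$ put
$$\mathcal C_j=\{(1,\beta\xi_j+\tau):\tau\in\mathcal T_j\},\qquad \mathcal D_j=\mathcal C_j+hu_j,\qquad \mathcal D=\bigcup_j\mathcal D_j,$$
and let $\mathcal C_0=\emptyset$. *Cluster $j$* consists of the triples $x-hu_j,\ x,\ x+hu_j$ with $x\in\mathcal C_j$. The inputs are $u_0$ and the points of the $2r$ clusters.

We view row vectors in $\mathbb R^N$ as functions on the inputs. The function $u_0^\top X$ is positive. For $j\ge1$, the function $u_j^\top X$ is positive on $\mathcal D_j$, zero on $\mathcal C_j$, and negative elsewhere. With signs $\chi_0=1$ and $\chi_j=-1$ for $j\ge 1$, define
$$f^*=\sum_{j=0}^{2r}\chi_jp_j\,\sigma(u_j^\top X).$$
By the choice of $h$, $f^*$ vanishes on $\mathcal D$ and is positive elsewhere. Our stable directions carry the inputs unchanged, up to isometry and scale, through $m-1$ layers, and only then compute $f^*$.

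### 3.3 Sketch of Proof

The labels reward a concave kink across each $\mathcal C_j$ and penalize positive outputs on $\mathcal D$. The first effect fixes the directions $u_j$ of the neurons in layer $m$, and the second fixes their relative sizes. By (1), the earlier layers must then transmit all $k$ directions equally well.

We must also show that unused neurons cannot help. The next proposition does this for each type of layer, in the manner of the dual certificates used for shallow networks (Bach, 2017).

Fix disjoint open balls $\mathcal N_j$ around the functions $u_j^\top X$, on which their nonzero entries keep their signs. Write $\phi_-=\sigma(-\phi)$, and let
$$\mathcal E=\Big\{\sum_j\chi_jp_jt_j\,\sigma(u_j^\top X):\ \sum_jp_jt_j^2\le k\Big\}.$$

**Proposition 3.3.** For all $y$ in a nonempty relatively open subset of the hyperplane $\langle y,f^*\rangle=k$, there are linear forms $q_0,\dots,q_{2r}$ on $\mathbb R^N$ and a constant $c>0$ with the following properties.

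**(P1)** $q_j(w^\top X)=w\cdot u_j$ for all $w\in\mathbb R^k$.

**(P2)** For $\phi\in\mathcal N_j$,
$$\chi_jq_0(\sigma\phi)\le q_j(\phi)-c\sum_{x\in\mathcal C_j}|\phi(x)|.$$
For $|w|\le1$ and $\chi=\pm1$ we have $\chi\, q_0(\sigma(w^\top X))\le1$, with equality exactly at the pairs $(\chi_j,u_j)$.

**(P3)** If $\phi>0$ off $\mathcal D$, then $\langle y,\sigma\phi\rangle\le\langle y,\phi\rangle$ and
$$\langle y,\sigma\phi\rangle\le q_0(\phi)-c\sum_{x\in\mathcal D}|\phi(x)|.$$
For $\phi\in\mathcal E\setminus\{f^*\}$ we have $|\langle y,\sigma\phi\rangle|<k$.

**(P4)** Put $Q(\phi)=\sum_jp_jq_j(\phi)^2$, $\pi\phi=\sum_jp_jq_j(\phi)u_j$ and $\phi^\perp=\phi-(\pi\phi)^\top X$. For all $\phi$,
$$Q(\sigma\phi)\le|\pi\phi|^2-c\,|\phi|\,|\phi_-|+c^{-1}|\phi^\perp|^2 .$$

By (1) and (P1),
$$\pi(w^\top X)=w,\qquad \pi(\phi^\perp)=0,\qquad Q(\phi)=|\pi\phi|^2+Q(\phi^\perp).\tag{2}$$

Call a network *normalized* if $\|W_\ell\|^2=k$ for $\ell\le m$ and for $\ell=L$, and $\|W_\ell\|=1$ otherwise. We now define a normalized *reference network*.

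Take the first $k$ columns of a Sylvester–Hadamard matrix of order $n\in[k,2k)$, divide by $\sqrt n$, and call the result $V$. Then $V^\top V=I$. Also $VX>0$, because $\beta\le2^{-1/2}$ makes the first coordinate of each input exceed the $\ell_1$ norm of the others. Let $U$ have rows $\sqrt{p_j}\,u_j^\top$, so that $U^\top U=I$. Padding with zeros, the layers are as follows.

- The first $m$ layers are $V,VV^\top,\dots,VV^\top,UV^\top$, or just $U$ if $m=1$.
- Layer $m+1$ has the single nonzero row $(\chi_j\sqrt{p_j/k})_j$.
- The later layers pass this neuron on with weight $1$, except for the last, which has weight $\sqrt k$.

The output is $f^*$, so $S=k$. Let $\Gamma_\ell$ be the Gram matrix $H_\ell^\top H_\ell$ of the reference network. For any network, set
$$\Delta=\max_{\ell<L}\|H_\ell^\top H_\ell-\Gamma_\ell\|.$$

**Proposition 3.4.** Let $y$ be as in Proposition 3.3. There is $\Delta_0>0$, independent of the widths, such that every normalized network with $\Delta\le\Delta_0$ has $S\le k$. Along any sequence of such networks, of arbitrary widths, with $S\to k$, we have $\Delta\to0$ and the vectors of singular values converge to those of the reference network.

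The proof follows the $k$-dimensional volume of the representation through the layers. Log-volumes play a related role in the large-depth representation cost (Jacot, 2023b). By (P4), clipping in an early layer costs volume. By (P2) and (P3), the speed is bounded by the volume that reaches layer $m$, plus a gain from the nonlinear features that clipping creates. The cost exceeds the gain.

## 4 The rank is one from the last kink onward

In this section the inputs and the output dimension are arbitrary. A hidden layer $\ell$ has a *kink* if some nonzero row of $W_\ell$ is orthogonal to some nonzero column of $H_{\ell-1}$.

**Theorem 4.1.** Fix $X$. For Lebesgue-almost every $y$, the following holds at all depths and widths. If $\theta$ is a stable escape direction, $1\le\ell\le L-1$, and no hidden layer after layer $\ell$ has a kink, then $W_\ell,\dots,W_L$ have rank one. In particular, $W_{L-1}$ and $W_L$ always have rank one.

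The last kink of the reference network is in layer $m+1$, and $W_m$ has rank $k$. Since $\mathcal Y$ is open, the conclusion cannot be extended by even one layer.

The proof builds on the observation of Laurent & von Brecht (2018) that multilinearity makes differentiable local optima of ReLU networks flat. Le & Jegelka (2022) obtain related rank-one conclusions late in training, under hypotheses on the activation patterns.

## 5 Discussion: Saddle-to-Saddle dynamics

**(1) Depth and small initialization do not force a bottleneck.** The $L-2$ reference networks all compute the same nonnegative scalar function, yet the number of their full-rank layers ranges from $1$ to $L-2$. In general, a low-rank first escape fails on a set of initializations of positive measure.

**(2) Size of the basins.** We give no quantitative lower bound on the Gaussian measure of $\Omega$, and it may vanish as the width grows. Our results therefore do not decide the conjecture of Bantzis et al. that wide networks typically find the optimal direction. They show that no width removes the competing high-rank attractors.

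**(3) What remains open.** Our construction needs $k\ge3$. The allowed perturbation of the inputs, unlike that of the labels, depends on the depth. We also do not follow the dynamics to the second saddle.

## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- I. Bantzis, J. B. Simon, A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv:2505.21722, 2025.
- J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Programming*, 2021.
- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023a.
- A. Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. *NeurIPS*, 2023b.
- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.
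- A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*, 2025.
- T. Laurent, J. von Brecht. The multilinear structure of ReLU networks. *ICML*, 2018.
- T. Le, S. Jegelka. Training invariances and the low-rank phenomenon: beyond linear networks. *ICLR*, 2022.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.
- D. Rawal, M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.
- N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Z. Wang, A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank. arXiv:2305.16038, 2023.
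- J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Proofs of Theorems

In A.4 and A.5 we use the following standard facts (van den Dries, 1998).

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.
- A semialgebraic set with empty interior is null.
- A semialgebraic set has finitely many components, each connected by semialgebraic, hence absolutely continuous, paths.

### A.1 The Labels: Proof of Proposition 3.3

**Lemma A.1.** The only solutions $g_0,\dots,g_{2r}\in\mathbb R^k$ of
$$g_j\cdot x=0\quad(x\in\mathcal C_j),\qquad p_0\,g_0\cdot x=p\,g_j\cdot x\quad(x\in\mathcal D_j),\qquad j\ge1,$$
are $g_j=tu_j$ with a common $t\in\mathbb R$.

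*Proof.* Any $r$ points of $\mathcal C_j$ span $u_j^\perp$, so $g_j=t_ju_j$ for $j\ge1$. Then $g_0\cdot x$ is constant on $\mathcal D_j$, so $g_0$ is orthogonal to $\{0\}\times\xi_j^\perp$. Since $r\ge2$, these spaces span $u_0^\perp$, and $g_0=tu_0$. Finally $p_0\,u_0\cdot x=ph$ on $\mathcal D$, so $t_j=t$. ∎

We identify linear forms with their coefficient vectors. Define
$$q_0^\circ(\phi)=\phi(u_0)-\frac1{Th}\sum_{j\ge1}\sum_{x\in\mathcal C_j}\big[\phi(x+hu_j)-2\phi(x)+\phi(x-hu_j)\big],$$
$$q_j^\circ(\phi)=\frac1{Th}\sum_{x\in\mathcal C_j}\big[\phi(x+hu_j)-\phi(x)\big]\qquad(j\ge1).$$
These forms satisfy (P1), and $q_0^\circ(\sigma(u_j^\top X))=\chi_j$. Let $Q^\circ=\sum_jp_j(q_j^\circ)^2$.

**Lemma A.2.** Let $w=(w_0,\bar w)$ be a unit vector and $\phi=w^\top X$.

(a) $q_0^\circ(\sigma\phi)=\sigma(w_0)-K$ with $0\le K\le1$. Moreover, $K=1$ only if $w=\pm u_j$ for some $j\ge1$.

(b) If $\phi$ has a negative entry, then $Q^\circ(\sigma\phi)<1$.

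(c) If $\phi\ge0$ and $\phi(x)=0$, then the partial derivative of $Q^\circ$ at $\phi$ in the coordinate $x$ is negative.

*Proof.* Put $\lambda_j=w\cdot u_j$. Evaluating the second differences of $\sigma$ gives
$$K=\frac1T\sum_{j\ge1}\sum_{x\in\mathcal C_j}\sigma\big(|\lambda_j|-|w\cdot x|/h\big).$$
Only points with $|w\cdot x|<h$ contribute. If every $\mathcal C_j$ has fewer than $r$ such points, then $K<1/2$. Otherwise $w$ is within $O(h)$ of $\pm u_j$ for some $j$, with a constant independent of $p_0$. Since $h\le2p_0$ is small, no other cluster then contributes, and $K\le|\lambda_j|$. This proves (a).

Let $\omega_j\in[0,1]$ be the fraction of the segment $[x,x+hu_j]$ on which $w$ is positive, averaged over $x\in\mathcal C_j$. Then $q_j^\circ(\sigma\phi)=\omega_j\lambda_j$, and (1) gives
$$1-Q^\circ(\sigma\phi)=p_0\big(w_0^2-(\sigma(w_0)-K)^2\big)+p\sum_{j\ge1}\lambda_j^2(1-\omega_j^2).\tag{3}$$
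Write $\bar x_j=(1,\beta\xi_j)$.

*Small $w_0$.* We claim that there is $\gamma>0$, depending only on $k$, such that if $w_0\le\gamma$ then $\phi$ is negative on some whole cluster $j$ with $|\lambda_j|\ge\gamma$. By compactness, and since $\delta$ and $p_0$ are small, it suffices to treat $\delta=p_0=0$ and $w_0\le0$, and to find $j$ with $w\cdot\bar x_j<0$ and $\lambda_j\ne0$.

Choose $j$ minimizing $\bar w\cdot\xi_j$. Then $w\cdot\bar x_j<0$. If $\lambda_j=0$, then $\bar w\cdot\xi_j=\beta w_0$ and $w_0<0$. In that case the index $i$ with $\xi_i=-\xi_j$ works, since $w\cdot\bar x_i=(1-\beta^2)w_0<0$ and $\lambda_i=-2w_0\sin\vartheta\ne0$.

This proves the claim. For $w_0\le\gamma$, the quantity (3) is therefore at least $p\gamma^2-p_0>0$.

*Large $w_0$.* Let $w_0>\gamma$. If $\phi\le0$ somewhere on cluster $j$, then $w\cdot\bar x_j\le\delta+h$, so
$$\lambda_j=\frac{\cos\vartheta}{\beta}\,w\cdot\bar x_j-\frac{w_0}{\sin\vartheta}\le-\frac\gamma2 .$$
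Thus $\phi$ strictly decreases along each triple of that cluster. The fraction of $[x,x+hu_j]$ on which $w$ is not positive is then at least $\sigma(1-|w\cdot x|/(h|\lambda_j|))$. Clusters on which $\phi>0$ have $\omega_j=1$ and do not contribute to $K$. Hence
$$K\le K':=\sum_{j\ge1}|\lambda_j|(1-\omega_j).$$
The first term of (3) is at least $-p_0K^2\ge-p_0K'$, so (3) is at least $(p\gamma/2-p_0)K'$. If $\phi$ has a negative entry, it has one in $\mathcal D$, and $K'>0$. This proves (b).

If $\phi\ge0$, then $w_0>\gamma$, and any zero of $\phi$ lies in some $\mathcal D_j$ with $\lambda_j<0$. The partial derivative there is $2(p\lambda_j-p_0w_0)/(Th)<0$. ∎

**The labels and the forms.** Choose $\mu>0$ small, and consider all labels
$$y=q_0^\circ-\mu\mathbf 1_{\mathcal D}+z,\qquad \langle z,f^*\rangle=0,$$
with $z$ sufficiently small. They satisfy $\langle y,f^*\rangle=k$.

Let $\mathcal V$ be the span of the functions $w^\top X$ and $\sigma(u_j^\top X)$. By Lemma A.1, the only elements of $\mathcal V$ that vanish on $\mathcal D$ are the multiples of $f^*$. So some form $z'$ supported on $\mathcal D$, of size $O(|z|)$, agrees with $z$ on $\mathcal V$. Set $q_0=q_0^\circ+z-z'$. Then
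$$q_0=q_0^\circ\ \text{ on }\mathcal V,\qquad y(x)=q_0(x)\ \text{ for }x\notin\mathcal D,\qquad y(x)<q_0(x)<0\ \text{ for }x\in\mathcal D.\tag{4}$$

For $j\ge1$, the form $\phi\mapsto-q_0(\phi\mathbf 1_{\mathcal D_j})$ equals $1$ at $u_j^\top X$. Since $\mathcal C_j$ spans $u_j^\perp$, we can choose $\nu_j$ supported on $\mathcal C_j$ such that
$$q_j(\phi)=-q_0(\phi\mathbf 1_{\mathcal D_j})-\nu_j(\phi)$$
satisfies (P1) and $q_j=q_j^\circ+O(|z|)$. On $\mathcal C_j$ we have $0<\nu_j(x)<q_0(x)$, because at $z=0$ these numbers are $1/(Th)$ and $2/(Th)$.

**Proof of (P2).** The first inequality is trivial for $j=0$. For $j\ge1$ and $\phi\in\mathcal N_j$ it follows from
$$-q_0(\sigma\phi)=q_j(\phi)+\sum_{x\in\mathcal C_j}\big[\nu_j(x)\phi(x)-q_0(x)\sigma(\phi(x))\big].$$
With (P1) and (4), this gives the second assertion on neighborhoods of the pairs $(\chi_j,u_j)$ that do not depend on $z$. On the compact complement, Lemma A.2(a) gives a strict inequality at $z=0$, which persists for small $z$.

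**Proof of (P3).** The first two inequalities follow from (4), coordinate by coordinate.

The element $\phi_t\in\mathcal E$ with coefficients $t$ equals $p_0t_0\,u_0\cdot x$ off $\mathcal D$ and $ph(t_0-t_j)$ on $\mathcal D_j$. So $\sigma\phi_t=\phi_{t'}$, where
$$t_0'=\sigma(t_0),\qquad t_j'=\sigma(t_0)-\sigma(t_0-t_j).$$
Each $t_j'$ lies between $0$ and $t_j$, and $t_0'\ge0$. By Cauchy–Schwarz,
$$-\sqrt{k(k-p_0)}\le q_0(\sigma\phi_t)=\sum_jp_jt_j'\le k,$$
with equality on the right only if all $t_j=1$. Replacing $q_0$ by $y$ subtracts a nonnegative term of size $O(\mu)$. For small $\mu$, this proves the last assertion.

**Proof of (P4).** Consider the compact set of nonnegative functions $w^\top X$ with $|w|=1$. Near any one of them, $\phi_-$ is supported on its zeros. Since $\sigma\phi=\phi+\phi_-$, Lemma A.2(c) gives
$$Q(\sigma\phi)\le Q(\phi)-c|\phi_-|$$
on an open neighborhood of this set, uniformly for small $z$. By (2), this implies (P4) there, after decreasing $c$.

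For unit $w$ with $w^\top X$ outside that neighborhood, Lemma A.2(b) and compactness give $Q(\sigma(w^\top X))\le1-c$ for small $z$. So (P4) also holds near these functions.

By homogeneity, (P4) now holds whenever $|\phi^\perp|\le c'|\phi|$, for some $c'>0$. For the remaining $\phi$, the term $c^{-1}|\phi^\perp|^2$ dominates once $c$ is small. ∎

### A.2 Local Optimality: Proof of Proposition 3.4

Here $o(1)$ denotes a quantity bounded by a function of $\Delta_0$ that tends to $0$ with $\Delta_0$, and $o(x)$ means $o(1)x$. These bounds, the $O(\cdot)$ bounds and the constants $c>0$ may depend on the data and on $L$, but not on the widths. The value of $c$ may decrease from line to line.

We apply $\pi$, $q_j$ and $\perp$ to matrices row by row, and sum $Q$ over rows. We also use that the ellipsoid $\{a^\top H:|a|\le1\}$ depends continuously on $H^\top H$.

#### A.2.1 Clipping costs volume

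For $0\le\ell<m$ write $H_\ell=A_\ell X+E_\ell$, with $A_\ell=\pi H_\ell$ and $E_\ell=H_\ell^\perp$. Since $\Gamma_\ell=X^\top X$, we have $A_\ell^\top A_\ell=I+o(1)$ and $\|E_\ell\|=o(1)$. Let $A_\ell=V_\ell P_\ell$ be the polar decomposition, and let $\Pi_\ell=V_\ell V_\ell^\top$. Note that $A_0=I$ and $E_0=0$.

For $1\le\ell<m$, put $B_\ell=\pi Z_\ell=W_\ell A_{\ell-1}$, and measure the clipping by
$$\kappa_\ell=\sum_{\phi\text{ row of }Z_\ell}|\phi|\,|\phi_-|,\qquad \kappa=\sum_{\ell<m}\kappa_\ell .$$
Summing (P4) over rows and using (2),
$$\|A_\ell\|^2+Q(E_\ell)\le\|B_\ell\|^2-c\kappa_\ell+c^{-1}\|W_\ell E_{\ell-1}\|^2 .\tag{5}$$
The left side is $k+o(1)$, while $\|B_\ell\|^2\le k-\|W_\ell(I-\Pi_{\ell-1})\|^2+o(1)$. Therefore $\kappa=o(1)$ and $\|W_\ell(I-\Pi_{\ell-1})\|=o(1)$.

We claim, by induction on $\ell$, that
$$\|W_\ell E_{\ell-1}\|=o(\sqrt\kappa),\qquad \|E_\ell\|=O(\sqrt\kappa),\qquad \|\Pi_\ell E_\ell\|=o(\sqrt\kappa).\tag{6}$$
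The first bound follows from the other two at $\ell-1$, by splitting $E_{\ell-1}$ with $\Pi_{\ell-1}$. Next, $E_\ell=W_\ell E_{\ell-1}+N_\ell^\perp$, where $N_\ell=\sigma(-Z_\ell)$. We have $\|N_\ell\|^2\le\kappa_\ell$ and
$$A_\ell^\top N_\ell^\perp=\sum_\phi\pi(\sigma\phi)\,(\phi_-)^\perp=O(\kappa_\ell)=o(\sqrt\kappa).$$
These give the other two bounds.

A similar sum over rows gives $A_\ell^\top A_\ell-B_\ell^\top B_\ell=O(\kappa_\ell)$. The gradient of $\log\det$ is $I+o(1)$ on the segment between these matrices. So (5) and (6) give
$$\log\det A_\ell^\top A_\ell\le\log\det B_\ell^\top B_\ell-Q(E_\ell)-c\kappa_\ell+o(\kappa).$$
Moreover,
$$B_\ell^\top B_\ell=P_{\ell-1}\Sigma_\ell P_{\ell-1},\qquad \Sigma_\ell=V_{\ell-1}^\top W_\ell^\top W_\ell V_{\ell-1}=I+o(1).$$
Since $\operatorname{Tr}\Sigma_\ell\le k$, the AM–GM inequality gives $\det\Sigma_\ell\le1$. Put $\zeta=-\sum_{\ell<m}\log\det\Sigma_\ell\ge0$.

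From now on $H,A,E,V,P,\Pi$ refer to layer $m-1$, and $\alpha=(\det P)^{1/k}$. Summing over the layers gives $2k\log\alpha\le-Q(E)-c\kappa-\zeta$. Since $Q(E)=O(\kappa)$ and $\kappa+\zeta=o(1)$, exponentiating yields
$$k\alpha\le k-\tfrac12Q(E)-c(\kappa+\zeta).\tag{7}$$
For $m=1$ this is trivial, with $\kappa=\zeta=0$.

#### A.2.2 Volume bounds the speed

**Lemma A.3.** Let $|a|^2=k$ and $f=a^\top H_m$. If $|\langle y,\sigma f\rangle|\ge k-\Delta_0$, then $f=f^*+o(1)$ and
$$0<\langle y,\sigma f\rangle\le k-c\Big(\kappa+\zeta+\sum_{x\in\mathcal D}|f(x)|\Big).$$

*Proof.* The function $f$ is within $o(1)$ of $\mathcal E$. So (P3) and compactness give $f=f^*+o(1)$. In particular, $\langle y,\sigma f\rangle>0$, and $f>0$ off $\mathcal D$.

*Grouping the neurons.* Let $w_i$ be the nonzero rows of $W_m$, and let $\hat w_i=w_i/|w_i|$. Put $i$ in group $I_j$ if $\operatorname{sign}a_i=\chi_j$ and $\hat w_i^\top H\in\mathcal N_j$. Since $\hat w_i^\top H=(V^\top\hat w_i)^\top X+o(1)$, (P2) and compactness show that every ungrouped neuron satisfies
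$$a_i\,q_0(\sigma(w_i^\top H))\le(1-c)|a_i||w_i|.$$
Let $M$ be the sum of $|a_i||w_i|$ over the ungrouped neurons. Put $v_j=p_j^{-1}\sum_{i\in I_j}|a_i|w_i$ and $\psi_j=v_j^\top H$. By Cauchy–Schwarz,
$$\sum_jp_j|v_j|+M\le k.\tag{8}$$
By (P3), (P2) and the triangle inequality,
$$\langle y,\sigma f\rangle\le\sum_jp_j\,v_j\cdot(Au_j+d_j)+M-c\Psi,\tag{9}$$
where $d_j=q_j(E)$ and
$$\Psi=M+\sum_j\sum_{x\in\mathcal C_j}|\psi_j(x)|+\sum_{x\in\mathcal D}|f(x)|.$$
Note that $\sum_jp_j|d_j|^2=Q(E)$ and $\sum_jp_jd_ju_j^\top=\pi E=0$.

*Locating the groups.* We have $v_j\cdot(Au_j+d_j)\le|\Pi v_j|+o(1)$, and the left side of (9) is at least $k-\Delta_0$. With (8), this gives $\Psi=o(1)$ and $|(I-\Pi)v_j|=o(1)$. By (6), it follows that $v_j^\top E=o(\sqrt\kappa)$.

On $\mathcal D_j$ we have $f=p_0\psi_0-p\psi_j+O(M)$. Hence the vectors $A^\top v_j$ solve the linear system of Lemma A.1 up to an error $O(\Psi)+o(\sqrt\kappa)$. So for some $t$,
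$$A^\top v_j=tu_j+O(\Psi)+o(\sqrt\kappa)\qquad\text{for all }j.\tag{10}$$
Then $|v_j|=|t|+o(1)$, and (8) and (9) force $t=1+o(1)$.

*The second-order bound.* Let $F=I-\alpha P^{-1}$, and split
$$Au_j+d_j=\big[\alpha Vu_j+(I-\Pi)d_j\big]+A\big[Fu_j+P^{-1}V^\top d_j\big].$$
The first bracket is a sum of two orthogonal vectors, so its norm is at most $\alpha+|d_j|^2/(2\alpha)$. Its contribution to (9) is therefore at most
$$\alpha(k-M)+\tfrac12Q(E)+o(\kappa).$$
By (10), (1) and $\sum_jp_jd_ju_j^\top=0$, the second term contributes
$$t\operatorname{Tr}F+\big(O(\Psi)+o(\sqrt\kappa)\big)\big(\|F\|+\sqrt\kappa\big)=t\operatorname{Tr}F+o(\Psi+\kappa+\|F\|^2).$$
The matrix $F=o(1)$ is symmetric and $\det(I-F)=1$. Expanding the logarithm gives $\operatorname{Tr}F\le-\|F\|^2/4$. Since also $(1-\alpha)M=o(\Psi)$, we obtain
$$\langle y,\sigma f\rangle\le k\alpha+\tfrac12Q(E)-c\Psi+o(\kappa).$$
Now apply (7). ∎

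#### A.2.3 The remaining layers

For $m\le\ell<L$, define
$$\Lambda_\ell=\max_{|a|^2=k}|\langle y,\sigma(a^\top H_\ell)\rangle|,\qquad \Lambda'_\ell=\max_{|a|^2=k}\langle y,a^\top H_\ell\rangle.$$
Lemma A.3 gives $\Lambda_m\le k$. For $\ell>m$, let $w_i$ be the nonzero rows of $W_\ell$. Then
$$(\Lambda_\ell')^2=\sum_i|w_i|^2\,\big\langle y,\sigma(\sqrt k\,\hat w_i^\top H_{\ell-1})\big\rangle^2\le\Lambda_{\ell-1}^2.\tag{11}$$
Here $\Gamma_\ell=f^{*\top}f^*/k$, so $a^\top H_\ell=tf^*+o(1)$ with $|t|\le1$. If $t\ge1/2$, then (P3) gives $0<\langle y,\sigma(a^\top H_\ell)\rangle\le\Lambda'_\ell$. Otherwise this inner product is at most $k/2+o(1)$ in absolute value. Thus
$$\Lambda_\ell\le\max\{\Lambda_\ell',\,3k/4\}.\tag{12}$$
By induction, $S\le\Lambda'_{L-1}\le k$. This is the first assertion of the proposition.

#### A.2.4 Near equality

Now fix $\Delta_0$ and take a sequence with $S\to k$. By (11) and (12), $\Lambda_m\to k$, and $\Lambda_\ell'\to k$ for $m<\ell<L$. Choose $a$ attaining $\Lambda_m$. Lemma A.3 gives $\kappa\to0$, $\zeta\to0$, and $f\to0$ on $\mathcal D$.

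*Layers $\ell<m$.* Since $\operatorname{Tr}\Sigma_\ell\le k$ and $\det\Sigma_\ell\to1$, we have $\Sigma_\ell\to I$. As $\|W_\ell\|^2=k$, the singular values of $W_\ell$ converge as claimed. By induction $A_\ell^\top A_\ell\to I$, and $\|E_\ell\|\to0$ by (6). So $H_\ell^\top H_\ell\to\Gamma_\ell$.

*Layer $m$.* We now have
$$f-\sum_ia_i|w_i|\,\sigma\big((V^\top\hat w_i)^\top X\big)\to0,$$
and $q_0(f)\ge\langle y,\sigma f\rangle\to k$. By (P2), $\sum_i|a_i||w_i|\to k$, and hence $\sum_i(|a_i|-|w_i|)^2\to0$.

Place mass $|w_i|^2$ at $(\operatorname{sign}a_i,V^\top\hat w_i)$, with $\operatorname{sign}0=1$. By the equality case of (P2), any subsequential limit of these measures consists of masses $p_j'$ at the points $(\chi_j,u_j)$, with total mass $k$. The corresponding limit of $f$ is $\sum_j\chi_jp_j'\sigma(u_j^\top X)$. It vanishes on $\mathcal D$, so $p_j'=p_j$ by Lemma A.1. Therefore $H_m^\top H_m\to\Gamma_m$ and $V^\top W_m^\top W_mV\to I$, which also gives the singular values.

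*Layers $m<\ell<L$.* Suppose that $H_{\ell-1}^\top H_{\ell-1}\to\Gamma_{\ell-1}$. Then the functions $\sqrt k\,\hat w_i^\top H_{\ell-1}$ approach $\mathcal E$ uniformly. By (11) and (P3), their distribution under the weights $|w_i|^2$ converges to the point mass at $f^*$. So both $Z_\ell^\top Z_\ell$ and $H_\ell^\top H_\ell$ tend to $\Gamma_\ell$.

Finally, $q_0(Z_\ell)=W_\ell\,q_0(H_{\ell-1})$, and the squared norms of $q_0(Z_\ell)$ and $q_0(H_{\ell-1})$ both tend to $k$. Hence $\|W_\ell\|_{op}\to1=\|W_\ell\|$. The last layer is a single row, so there is nothing to prove for it. ∎

### A.3 Proof of Theorem 3.1

Let $\mathcal Y$ consist of the positive multiples of the labels in Proposition 3.3. This set is open, and by scaling we may assume $s_1:=\langle y,f^*\rangle/k=1$.

For $\theta\in\mathbb S$ with nonzero layers, let $\hat\theta$ be the normalized network obtained by rescaling each layer. Then
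$$S(\theta)=k^{-(m+1)/2}\,S(\hat\theta)\prod_\ell\|W_\ell\|.$$
The product is at most $1$, and it tends to $1$ only if all its factors do. By Proposition 3.4, $S\le s_m$ wherever $\Delta(\hat\theta)\le\Delta_0$. Equality holds at the reference network with its layers rescaled to norm one, which has profile $(k,m)$. This proves part 1.

Set
$$\mathcal U=\{\theta\in\mathbb S:\ S(\theta)>s_m-\eta,\ \ \Delta(\hat\theta)<\Delta_0\}.$$
By the second assertion of Proposition 3.4, there is $\eta\in(0,s_m)$, independent of the widths, such that no point has both $S\ge s_m-\eta$ and $\Delta(\hat\theta)=\Delta_0$. This proves part 2. The same assertion gives part 3. ∎

### A.4 Proof of Theorem 3.2

For $\rho\in\mathbb S$, let $\mathcal G(\rho)$ be the projection of $\mathcal J(\rho)^\top y$ onto $\rho^\perp$. This set-valued map is bounded and has a closed semialgebraic graph. By the chain rule, $S$ is constant along absolutely continuous paths in $\{0\in\mathcal G\}$, so it takes finitely many values on that set. Decrease $\eta$ until $\eta<s_m/4$ and none of these values lies in $[s_m-\eta,s_m)$. Define
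$$\Omega=\{R\rho:\ R>0,\ \rho\in\mathcal U,\ S(\rho)>s_m-\eta/2\}.$$

As in Bantzis et al. (2025), write $\theta=R\rho$ with $\rho\in\mathbb S$, and change time by $d\tau=R^{L-2}dt$. Homogeneity gives $J\rho=LY_\rho$ for all $J\in\mathcal J(\rho)$, and we have $-\nabla C(Y_\theta)=y+O(R^L)$. So for almost every $\tau$ there is $v\in\mathcal G(\rho)$ with
$$\partial_\tau\log R=S(\rho)+O(R^L),\qquad \partial_\tau\rho=v+O(R^L),$$
$$\partial_\tau S(\rho)=v\cdot\partial_\tau\rho\ge\tfrac12|v|^2-O(R^{2L}).$$

While $\rho\in\mathcal U$ and $R$ is small, $\partial_\tau\log R$ lies in $[s_m/2,2s_m]$. For a suitable constant $b$, we therefore have
$$\partial_\tau\big(S(\rho)+bR^{2L}\big)\ge\tfrac12|v|^2.\tag{13}$$
Take $\eta'\le\eta$ as in Theorem 3.1(3), and take $R_*$ small with $bR_*^{2L}<\eta'/2$. By (13), a flow from $\Omega$ cannot reach $\partial\mathcal U$ while $R\le R_*$. So it reaches $R=R_*$, after a $\tau$-time that tends to infinity as $R(0)\to0$.

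On the compact set $\overline{\mathcal U}\cap\{S\le s_m-\eta'/2\}$, the norm $|v|$ is bounded below by a positive constant. By (13), the time spent in this set is bounded independently of $R(0)$. For small $R(0)$, it follows that $S(\rho)>s_m-\eta'/2$ at some time before $R=R_*$. By (13) again, $S(\rho)>s_m-\eta'$ when $R=R_*$. ∎

### A.5 Proof of Theorem 4.1

There are countably many architectures, so we may fix one.

**Lemma A.4.** For almost every $y$, any two stable escape directions with the same speed have the same output.

*Proof.* The set of exceptional $y$ is semialgebraic. Suppose that it has nonempty interior. On a smaller open set we can then select $C^1$ families $\theta(y)$ and $\theta'(y)$ of stable directions, with equal speeds and with distinct $C^1$ outputs.

By local optimality, $y'\mapsto\langle y,Y_{\theta(y')}\rangle$ has zero derivative at $y'=y$. So the gradient of the speed $y\mapsto\langle y,Y_{\theta(y)}\rangle$ is $Y_{\theta(y)}$. The same holds for $\theta'$. Equal speeds then give equal outputs, a contradiction. ∎

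Fix such a $y$, and let $\theta$ and $\ell$ be as in the theorem. No nearby network with the same output has smaller norm, since rescaling it to $\mathbb S$ would increase $S$. Rescaling a single neuron thus shows that its incoming row $w_i$ and outgoing column $a_i$ have equal norms. In particular $\|W_j\|=1$ for all $j$. Call a neuron *live* if $w_i\ne0$. Fix a layer $j$ with $\ell\le j<L$.

*Step 1: every live neuron contributes a multiple of the output.* Multiply $w_i$ and $a_i$ by $\sqrt{t_i}$ for each live neuron of layer $j$. No later layer has a kink, so for $t$ near $(1,\dots,1)$ all later signs are unchanged, and zero columns stay zero. The output on sample $n$ is therefore
$$\sum_it_i\,(H_j)_{in}\,M_na_i$$
for fixed matrices $M_n$, with $M_n=I$ if $j=L-1$.

On the hyperplane $\sum_it_i|w_i|^2=1$, the network stays in $\mathbb S$. There $S$ is locally affine and has a local maximum, so it is locally constant. The nearby networks in this family are thus stable directions of the same speed, and by Lemma A.4 they have the same output. It follows that
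$$(H_j)_{in}\,M_na_i=|w_i|^2\,Y_n\quad\text{for every live }i\text{ and every }n,\tag{14}$$
where $Y_n$ is column $n$ of $Y_\theta$.

If $Y_n\ne0$, then (14) shows that all live neurons of layer $j$ are strictly active on sample $n$. If $Y_n=0$, then (14) for $j=L-1$ shows that column $n$ of $H_{L-1}$ is zero.

*Step 2: mixing two neurons.* For distinct live neurons $i,i'$ of layer $j$ and small $\epsilon>0$, replace $w_i$ by $w_i+\epsilon w_{i'}$ and $a_{i'}$ by $a_{i'}-\epsilon a_i$. The output on each sample $n$ is unchanged:

- If $Y_n\ne0$, both neurons are active and the two changes cancel.
- If column $n$ of $H_j$ is zero, it stays zero.
- Otherwise, column $n$ first becomes zero in a later hidden layer. That layer has no kink, so its live neurons have strictly negative preactivations on this sample. They remain negative.

The norm cannot decrease under this change. Differentiating at $\epsilon=0$ gives
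$$w_i\cdot w_{i'}\ge a_i\cdot a_{i'}.\tag{15}$$

*Step 3: downward induction.* Since $S>0$, some $Y_n$ is nonzero. By (14) for $j=L-1$, the matrix $W_L$ has rank one.

Suppose that $W_{j+1}$ has rank one. Its nonzero columns $a_i$ are parallel, and (14) shows that they are positive multiples of one another. Then (15) gives
$$w_i\cdot w_{i'}\ge|a_i||a_{i'}|=|w_i||w_{i'}|.$$
So the rows of $W_j$ are parallel, and $W_j$ has rank one. ∎
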